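# A sharp deterministic complexity threshold for monotone equations under unknown nonlinear transformations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the unconstrained generalized variational inequality $\mathcal A(\Psi(x))=0$ in $\mathbb R^d$, where $\mathcal A$ is strongly monotone with condition number $\kappa$ and only values of $\mathcal A\circ\Psi$ are available. The transformation $\Psi$ is a composition of $k$ strongly monotone maps. The $i$-th map differs from the identity by a $\rho_i$-Lipschitz map, where $k$ and $\rho_i\in(0,1)$ are fixed. If $\sum\arcsin\rho_i<\pi/2$, an iterative algorithm halves the residual with a number of evaluations that is polynomial in $\kappa$ and independent of $d$. If $\sum\arcsin\rho_i>\pi/2$, every deterministic method needs $2^{\kappa^c}$ evaluations in the worst case, for all large $\kappa$ and all $d\ge\kappa^2$. Here $c>0$ is an absolute constant. For a single well-conditioned transformation, the same transition occurs when its modulus of monotonicity changes sign. The case of equality and the lower bound for randomized methods are left open.

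*Keywords:* Generalized variational inequality, split problem, nonlinear transformation, monotone operator, oracle complexity.

*2020 MSC:* 47H05, 47J25, 49J40, 65H10, 68Q17.

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Given $\mathcal B:\mathcal C\to\mathcal H$ and $\Psi:\mathcal C\to\mathcal C$, the generalized variational inequality [15] asks for $x\in\mathcal C$ with
$$\langle \mathcal Bx,\Psi(y)-\Psi(x)\rangle\ge0,\quad\forall y\in\mathcal C.\tag{1.1}$$
Yao, Liou and Yao [21] studied the split problem of finding $x$ such that
$$x\text{ solves (1.1)}\quad\text{and}\quad\Psi(x)\in\operatorname{Fix}(\mathcal T).\tag{1.2}$$
They gave a strongly convergent algorithm when $\mathcal T$ is a Lipschitz pseudocontraction, $\Psi$ is weakly continuous, onto and strongly monotone, and $\mathcal B$ is inverse strongly $\Psi$-monotone. The last condition says that $\mathcal B=\mathcal A\circ\Psi$ with $\mathcal A$ inverse strongly monotone.

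Their algorithm updates $\Psi(x_n)$, so it needs both $\Psi$ and $\Psi^{-1}$. Methods based on warped resolvents and monotone pairs also take the transformation as an input; see Bùi and Combettes [2] and Le et al. [11]. Finding a suitable transformation is a problem of its own [12]. The splitting methods of Qu et al. [17] for compositions use the factors separately. In minimization, by contrast, gradient methods tolerate an unknown change of variables with Lipschitz inverse, provided the objective is smooth or weakly convex [6].

In the estimates of [21], strong monotonicity of $\Psi$ enters only through $\|\Psi(x)-\Psi(y)\|\ge\delta\|x-y\|$. These estimates therefore do not tell us which transformations keep a monotone problem tractable when only $\mathcal B$ can be evaluated. We study this question in the basic case $\mathcal C=\mathbb R^d$, $\mathcal T=I$, where (1.2) becomes
$$\mathcal Bx=\mathcal A(\Psi(x))=0.\tag{1.3}$$

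In this article, $\mathcal A$ is $1$-strongly monotone and $\kappa$-Lipschitz, and $\Psi=\Psi_k\circ\dots\circ\Psi_1$, where $\Psi_i-I$ is $\rho_i$-Lipschitz for fixed $\rho_i<1$. We show that the threshold for deterministic methods using values of $\mathcal B$ is
$$\arcsin\rho_1+\dots+\arcsin\rho_k=\pi/2.$$
Below it, polynomially many evaluations in $\kappa$ suffice in every dimension. Above it, $2^{\kappa^c}$ evaluations are necessary for large $\kappa$, already in dimension $\lceil\kappa^2\rceil$. Thus one unknown transformation with fixed constants preserves polynomial solvability, while two can destroy it.

The upper bound is a short application of continuation in a parameter [16] and the addition of angles under composition [19]. The main content is the lower bound. It cannot come from linear instances such as those in [5], since $d+1$ evaluations identify an affine map. Exponential lower bounds are known for Brouwer fixed points [7, 18]. Su et al. [20] obtained one for well-conditioned gradient equations when queries are confined to a ball, and showed that these equations are polynomially solvable on the whole space. In our problem the queries are unrestricted, the solution is unique, and every factor is strongly monotone.

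The proof uses a resisting oracle [14]. We first construct a bi-Lipschitz map that is hard to invert. This uses the path construction of Hirsch et al. [7] in a Euclidean form similar to [18], random subspaces as in [3, 9], and the storage of data in rounding errors as in [4]. We then show that the observed values also belong to a composition of monotone maps. This step combines a random rotation with Kirszbraun's theorem, in the spirit of [8, 13].

## 2. Preliminaries

In this section, we collect the definitions and lemmas needed below.

**Definition 2.1.** An operator $\Phi:\mathbb R^d\to\mathbb R^d$ is $\delta$-strongly monotone if $\langle\Phi x-\Phi y,x-y\rangle\ge\delta\|x-y\|^2$ for all $x,y$, where $\delta>0$. For $0<\rho<1$, we write $\Phi\in\mathcal M(\rho)$ if $\Phi-I$ is $\rho$-Lipschitz.

Every member of $\mathcal M(\rho)$ is a strongly monotone Lipschitz bijection. Conversely, every strongly monotone Lipschitz operator has a positive multiple in some $\mathcal M(\rho)$.

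**Lemma 2.2** ([10]). *A Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$ extends to $\mathbb R^d$ with the same Lipschitz constant.*

**Lemma 2.3** ([1]). *If $u$ is uniform on the unit sphere of $\mathbb R^b$ and $\|v\|\le1$, then $\Pr(|\langle u,v\rangle|\ge t)\le2e^{-bt^2/2}$ for $t\ge0$.*

For the remaining lemmas, $n$ is large and $X=\mathbb R^n$ carries the norm $|x|=n^{-1/2}\|x\|$, with inner product $(\cdot,\cdot)$. Distances in $X$ refer to this norm. Constants are independent of $n$. Let $S_a$ be the set of points with at least $an$ integer coordinates, and put
$$S=S_{0.4},\qquad\Delta(x)=\operatorname{dist}(x,S),\qquad S'=S_{0.6}+(\tfrac12,\dots,\tfrac12).$$

**Definition 2.4.** A family of smooth maps is *tame* if its derivatives of each fixed positive order are uniformly bounded by $n^{O(1)}$. A diffeomorphism is tame if both it and its inverse are tame. When parameters are present, derivatives in the parameters are included.

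Tameness is preserved by a bounded number of compositions, and by products of polynomially bounded maps. The inverse, square root and logarithm are tame on symmetric matrices with spectrum in $[n^{-O(1)},n^{O(1)}]$. We also use the following two facts.

- *Mollifying at radius $a$* means convolving with a product bump density supported in $[-a,a]^n$. For $a\ge n^{-O(1)}$, this turns a bounded Borel map into a tame map. In particular, for each constant $a>0$ there is a tame $O(1)$-Lipschitz function $\chi_a:X\to[0,1]$ equal to $1$ where $\Delta\le a$ and to $0$ where $\Delta\ge2a$.
- Consider a polynomially bounded tame vector field whose derivative in the moving variables has norm $O(\log n)$. Its flow for time at most $1$ is a tame diffeomorphism, by Gronwall's inequality for the variational equations.

**Lemma 2.5.** (i) *There are a constant $c_0\in(0,1)$ and a subspace $E\subset X$ of dimension $\lfloor n/100\rfloor$ such that*
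$$c_0|t|\le\operatorname{dist}(t,S_{0.1}),\quad\forall t\in E,\ |t|\le1/10.\tag{2.1}$$
(ii) *Let $c_1=2^{-12}$ and $0<a\le1/2$. If $p$ is uniform on $[-a,a]^n$, then $\Pr(\Delta(x-p)\le c_1a)\le2^{-n}$ for every $x\in X$.*

*Proof.* (i) Let $M$ be a standard Gaussian $n\times\lfloor n/100\rfloor$ matrix and let $\varepsilon=2^{-80}$. With probability tending to one, $|Mu|\le3\|u\|$ for all $u$.

For a fixed unit vector $u$, the probability that at least $n/40$ coordinates of $Mu$ lie in $[-\varepsilon,\varepsilon]$ is at most $2^n\varepsilon^{n/40}=2^{-n}$. Outside this event, every restriction of $Mu$ to at least $n/20$ coordinates has $|\cdot|$-norm at least $\varepsilon/7$. The unit sphere has an $\varepsilon/42$-net of size at most $2^{0.87n}$. Hence, for some $M$, every such restriction of every $Mu$ has norm at least $\varepsilon\|u\|/14$. Let $E$ be the range of $M$ and $c_0=\varepsilon/42$.

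If $|t|\le1/10$, a nearest point $s\in S_{0.1}$ has $|s|\le1/5$. It has at most $n/25$ nonzero integer coordinates, so it vanishes on at least $n/20$ coordinates. This gives (2.1).

(ii) If $\Delta(x-p)\le c_1a$, at least $n/5$ coordinates of $x-p$ are within $3c_1a$ of $\mathbb Z$. This has probability at most $2^n(3c_1)^{n/5}\le2^{-n}$. $\square$

Put $h=1/50$, $\eta=c_0h/60$ and $Z=\{z\in X:\operatorname{dist}(z,S')<\eta\}$.

**Lemma 2.6.** *There is a bounded tame map $D:X\to E$ such that*
$$|D(z)|\le h/10,\qquad D(z+t)=D(z)+t,\quad\forall z\in Z,\ t\in E,\ |t|\le h.\tag{2.2}$$
*Moreover, for symmetric operators $M$ on $E$ with $n^{-O(1)}I\le M\le I$, there is a tame family of diffeomorphisms $\nu_M$ of $X$ such that $\nu_M(z)-z\in E$, $|\nu_M(z)-z|=O(\log n)$, and*
$$\nu_M(z)=z-D(z)+MD(z),\quad\forall z\in Z.$$

*Proof.* Let $Y(z)=\{t\in E:|t|\le1/20,\ \operatorname{dist}(z-t,S')\le3\eta\}$. Since $S'-S'\subset S_{0.1}$, (2.1) gives $\operatorname{diam}Y(z)\le6\eta/c_0=h/10$. If $\operatorname{dist}(z,S')\le3\eta$ and $|t|\le h$, then $0\in Y(z)$ and $t\in Y(z+t)$. Hence $Y(z+t)=Y(z)+t$.

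Select the lexicographically least point of $Y(z)$, or $0$ if this set is empty. Mollify this Borel selection at radius $\eta$. The resulting map $D$ satisfies (2.2) whenever $\operatorname{dist}(z,S')\le2\eta$.

Take a tame $O(1)$-Lipschitz cutoff $\chi$ that equals $1$ on $Z+\{t\in E:|t|\le h/2\}$ and is supported within $\eta/2$ of this set. Let $\nu_M$ be the time-one flow of $\dot z=\chi(z)(\log M)D(z)$. Only the $E$-component moves, and $D'$ is the identity on $E$ throughout the support of $\chi$. Thus the flow is tame. The trajectory from $z\in Z$ is $z-D(z)+M^\tau D(z)$. $\square$

In the next lemma $\epsilon=10^{-3}$. A *probe* at $y\in E$ asks for the restriction of a map to the ball of radius $\epsilon$ about $y$.

**Lemma 2.7** (cf. [7, 18]). *For some constant $c_2>0$, one can answer any $2^{c_2n}$ adaptively chosen probes so that all answers come from one $O(1)$-Lipschitz map $f:E\to E$ with $|f|\le1$, and $|f(y)-y|\ge\epsilon$ at every probed point $y$.*

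*Proof.* By Lemma 2.3, a maximal set $\mathcal V$ of unit vectors of $E$ with pairwise inner products in $[-\epsilon,\epsilon]$ has $2^{\Omega(n)}$ elements. Given distinct $v_1,\dots,v_N\in\mathcal V$, let $\gamma$ be the polygon with $\gamma(0)=0$ and $\gamma(i)=v_i$, extended by constants outside $[0,N]$. It is $3/2$-Lipschitz, and
$$|\gamma(s)-\gamma(s')|\ge\tfrac13\min\{|s-s'|,1\}\quad(s,s'\in[0,N]),\qquad\operatorname{dist}(\gamma(s),\mathbb R\gamma(s-2))\ge\tfrac12\quad(2\le s\le N).\tag{2.3}$$
Indeed, for orthonormal vertices these hold with constants $1/\sqrt5$ and $1/\sqrt2$. The norm of a combination of four vertices differs from its orthonormal value by less than one percent.

Let $\varrho=\varrho(y)$ be the distance from $y$ to the polygon, attained at $\gamma(s_0)$ with $s_0\in[0,N]$. For $\varrho<4\epsilon$, set
$$\tau(y)=\min\{s+6|y-\gamma(s)|:\ s\in[0,N],\ |y-\gamma(s)|\le1/10\}.$$
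By (2.3), the expression minimized is at least $s_0+3|y-\gamma(s)|-3\varrho$. Thus $s_0\le\tau\le s_0+6\varrho$, and every minimizer has $|y-\gamma(s)|\le3\varrho<1/10$. It follows that $\tau$ is locally $6$-Lipschitz and $|y-\gamma(\tau)|\le10\varrho<0.04$. Define
$$f(y)=\begin{cases}\gamma(\tau+2),&\varrho\le\epsilon,\\ \gamma(\tau+6-4\varrho/\epsilon),&\epsilon\le\varrho\le2\epsilon,\\ (3-\varrho/\epsilon)\gamma(\tau-2),&2\epsilon\le\varrho\le3\epsilon,\\ 0,&\varrho\ge3\epsilon.\end{cases}$$
This map is $O(1)$-Lipschitz. We have $|f(y)-y|\ge\epsilon$ whenever $\varrho\ge3\epsilon$ or $\tau+2\le N$. In the second and fourth cases, and in the third with $\tau\le3$, this holds because $f(y)$ lies on the polygon. In the other cases it follows from (2.3).

Say that $y$ *touches* $v\in\mathcal V$ if $|y|\le2$ and $(v,y)\ge1/4$. If $y$ touches $\ell$ vectors, then $\ell/4\le2\sqrt{\ell+\epsilon\ell^2}$, so $\ell<70$. Every segment within $1/5$ of $y$, other than the first, has an endpoint touched by $y$.

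At each probe, append four unused vertices not touched by this or any earlier probe, and answer with the current polygon. Then $\tau+2\le N$ wherever $\tau$ is defined on the probed ball, and later extensions do not change $f$ on that ball. Each probe removes fewer than $74$ vectors from the supply. $\square$

**Lemma 2.8.** *For every constant $\beta\in(0,1/10)$ there is a constant $\beta'\in(0,\beta)$ with the following property. Every $f$ as above determines a tame map $\xi:X\to E$ with $|\xi|\le\beta$. Two probes determine $\xi$ near any given point $x$. If they are answered as in Lemma 2.7, then $\Delta(x+\xi(x))\ge\beta'$.*

*Proof.* Let $\Sigma\subset X$ be closed, $0<a\le1/20$ and $a'=c_0a\epsilon/5$. Make a Borel selection, as before, from
$$Y(x)=\{t\in E:|t|\le a,\ \operatorname{dist}(x+t,\Sigma)\le2a'\}.$$
Let $u$ be its mollification at radius $a'$, and put $\xi_0(x)=af(u(x)/a)$.

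Suppose that any two points of $\Sigma$ within $2a$ of $x$ have their difference in $S_{0.1}$. We claim that $\operatorname{dist}(x+\xi_0(x),\Sigma)>a'$ if $u(x)/a$ is probed. Otherwise $\xi_0(x)\in Y(x')$ whenever $|x'-x|\le a'$. By (2.1), these sets have diameter at most $4a'/c_0$. Hence $|u(x)-\xi_0(x)|\le4a'/c_0<a\epsilon$, contrary to Lemma 2.7.

Apply this first with $\Sigma=S_{0.7}$ and $a=a_1=\beta/2$. The supposition always holds, and we reach a point $x_1$ with $\operatorname{dist}(x_1,S_{0.7})>a_1'$.

Apply it next at $x_1$ with $\Sigma=S$ and $a=a_2=a_1'/4$. Suppose two points of $S$ within $2a_2$ of $x_1$ had fewer than $0.1n$ common integer positions. Combining their coordinates would give a point of $S_{0.7}$ within $4a_2$ of $x_1$, which is impossible. So the supposition holds again.

The total displacement is an $n^{O(1)}$-Lipschitz function of $x$. Mollify it at a sufficiently small radius $n^{-O(1)}$. It changes by at most $a_2'/2$, and its values near $x$ use $f$ only on the two probed balls. Take $\beta'=a_2'/2$. $\square$

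## 3. Main results

In this section, we study the following problem.

**Problem 3.1.** Fix $\rho_1,\dots,\rho_k\in(0,1)$ and let $\kappa\ge1$. Let $\mathcal A:\mathbb R^d\to\mathbb R^d$ be $1$-strongly monotone and $\kappa$-Lipschitz, let $\Psi_i\in\mathcal M(\rho_i)$, and set $\mathcal B=\mathcal A\circ\Psi_k\circ\dots\circ\Psi_1$. Given $x_0$ and access to exact values of $\mathcal B$ only, the objective is to
$$\text{find }x\quad\text{such that}\quad\|\mathcal Bx\|\le\tfrac12\|\mathcal Bx_0\|.\tag{3.1}$$

Denote by $\mathcal N(d,\kappa)$ the least worst-case number of evaluations with which a deterministic method solves (3.1). The method knows $d$, $\kappa$ and the $\rho_i$. It may query arbitrary points and perform arbitrary computations between queries. Put
$$\theta=\sum_i\arcsin\rho_i,\qquad\mu=\prod_i(1-\rho_i),\qquad L=\kappa\prod_i(1+\rho_i).$$
Then $\mathcal B$ is a bijection and $\mu\|x-y\|\le\|\mathcal Bx-\mathcal By\|\le L\|x-y\|$.

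**Algorithm 3.2.** Suppose $\theta<\pi/2$. Set $\lambda_j=\mu\big((1+\frac{\cos\theta}{16})^j-1\big)$, and let $j_0$ be the first index with $\lambda_{j_0}\ge4L$. Define
$$\mathcal R_{j_0}(x,v)=(v-\mathcal Bx)/\lambda_{j_0}.$$
For $j<j_0$, let $\mathcal R_j(x,v)$ be the result of applying twice the update
$$x\leftarrow\mathcal R_{j+1}\big(x,\ v+(\lambda_{j+1}-\lambda_j)x\big).$$
Starting from $x_0$, generate $x_{\ell+1}=\mathcal R_0(x_\ell,0)$.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that the following statements hold.*

(i) *If $\theta<\pi/2$, Algorithm 3.2 satisfies $\|\mathcal Bx_\ell\|\le4^{-\ell}\|\mathcal Bx_0\|$ and converges to the zero of $\mathcal B$. For every $d$,*
$$\mathcal N(d,\kappa)\le2(5L/\mu)^{12/\cos\theta}.$$

(ii) *If $\theta>\pi/2$, there is $\kappa_0=\kappa_0(\rho_1,\dots,\rho_k)$ such that*
$$\mathcal N(d,\kappa)\ge2^{\kappa^c},\quad\forall\kappa\ge\kappa_0,\ d\ge\kappa^2.$$

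Part (ii) uses the following proposition, which is proved after the theorem.

**Proposition 3.4.** *There are absolute constants $C\ge1$ and $c_3\in(0,1/2)$ with the following property. Let $n$ be large, $m=\lfloor c_3n\rfloor$ and $d\ge n^2$. For every deterministic method making at most $2^m$ value queries, there is $F:\mathbb R^d\to\mathbb R^d$ such that*
$$n^{-C}\|x-y\|\le\|Fx-Fy\|\le\|x-y\|,\quad\forall x,y,$$
*and $\|Fx\|>n^{-C}\|F(0)\|$ at every point queried when the method is run on $F$.*

*Proof of Theorem 3.3.* We treat the two cases separately.

*Case 1: $\theta<\pi/2$.* A map in $\mathcal M(\rho)$ turns each difference vector by at most $\arcsin\rho$, and $\mathcal A$ turns it by at most $\pi/2$. So the angle between $x-y$ and $\mathcal Bx-\mathcal By$ is at most $\pi/2+\theta$. Two vectors $a,b$ at such an angle satisfy $\|a+b\|\ge\cos\theta\max\{\|a\|,\|b\|\}$. With $\mathcal B_j=\mathcal B+\lambda_jI$, we obtain
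$$\|\mathcal B_jx-\mathcal B_jy\|\ge\tfrac12(\lambda_j+\mu)\cos\theta\,\|x-y\|.\tag{3.2}$$

We show by downward induction that $\mathcal R_j$ divides the residual $e=\|\mathcal B_jx-v\|$ by at least $4$. For $j=j_0$, the step has length $e/\lambda_{j_0}$, and the new residual is at most $Le/\lambda_{j_0}\le e/4$.

For $j<j_0$, consider one update $x\mapsto x'$ and put $v'=v+(\lambda_{j+1}-\lambda_j)x$. Then $\|\mathcal B_{j+1}x-v'\|=e$ and $\|\mathcal B_{j+1}x'-v'\|\le e/4$. By (3.2),
$$\|\mathcal B_jx'-v\|\le\frac e4+(\lambda_{j+1}-\lambda_j)\|x'-x\|\le\frac e4+\frac18\cdot\frac{5e}4\le\frac e2.$$
Two updates complete the induction. Finally, $\mathcal R_0$ uses $2^{j_0}\le2(5L/\mu)^{12/\cos\theta}$ evaluations.

*Case 2: $\theta>\pi/2$.* Taking direct sums with the identity shows that $\mathcal N$ is nondecreasing in $d$. We may therefore assume that $d$ is even and $d\ge\kappa^2-1$. Choose $0<\theta_i<\arcsin\rho_i$ with $\sum\theta_i=\pi/2$. Set
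$$n=\lfloor\kappa^{1/(4C)}\rfloor,\quad K=n^C,\quad\rho=\kappa^{-1/8},\quad\delta=\frac{\rho^2}{32K^2},\quad\bar c=\prod_i\cos\theta_i.$$

Suppose a method solves (3.1) with $N$ evaluations. Repeat it $\ell=\lceil\log_2K\rceil$ times from $0$ and query the final point. On every instance, that point satisfies $\|\mathcal Bx\|\le K^{-1}\|\mathcal B(0)\|$. Let the method stop if its answers are inconsistent with all instances.

Assume that $\ell N+1\le2^m$. Apply Proposition 3.4 to this method, supplying it with the values $\frac{\bar c\rho}{2\delta}F(x)$. Let $Q$ be the set of queried points together with $0$. We obtain a contradiction by constructing an instance with
$$\mathcal B=\frac{\bar c\rho}{2\delta}F\quad\text{on }Q.\tag{3.3}$$

Let $J$ be a fixed skew-symmetric orthogonal matrix conjugated by a Haar-random orthogonal matrix. For a unit vector $a$, the vector $Ja$ is uniform on the unit sphere of $a^\perp$. For large $\kappa$ we have $|Q|^2\exp(-(d-1)\rho^2/(8K^2))<1$. By Lemma 2.3, we can fix $J$ such that, for all $x,x'\in Q$, the vectors $a=x-x'$ and $b=Fx-Fx'$ satisfy
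$$|\langle Ja,b\rangle|\le\frac{\rho}{2K}\|a\|\|b\|\le\frac\rho2\|b\|^2.$$
Put $u=Ja+\rho b$. Then $\langle u,b\rangle\ge\frac\rho2\|b\|^2$ and $\|u\|\le2K\|b\|$. It follows that
$$\Big\|u-\frac\rho2b\Big\|^2\le\|u\|^2-\frac{\rho^2}4\|b\|^2\le(1-\delta)^2\|u\|^2.$$
By Lemma 2.2, there is a $(1-\delta)$-Lipschitz map $W$ of $\mathbb R^d$ with $W(Jx+\rho Fx)=Jx+\frac\rho2Fx$ for $x\in Q$. Define
$$\Psi=\bar c\,(J+\rho F),\qquad\mathcal A(y)=\frac{\bar c}{\delta}(I-W)(y/\bar c).\tag{3.4}$$
The operator $\mathcal A$ is $1$-strongly monotone, and its Lipschitz constant is at most $2/\delta\le64\kappa^{3/4}\le\kappa$. Moreover, $\mathcal B=\mathcal A\circ\Psi$ satisfies (3.3).

It remains to factor $\Psi$. The matrices $R_i=(\cos\theta_i)e^{\theta_iJ}$ satisfy $\|R_i-I\|=\sin\theta_i$ and $R_k\cdots R_1=\bar cJ$. Take
$$\Psi_1=R_1\circ(I-\rho JF),\qquad\Psi_i=R_i\quad(i\ge2).$$
Their composition is $\Psi$. For large $\kappa$ we have $\sin\theta_1+\rho\le\rho_1$, so $\Psi_i\in\mathcal M(\rho_i)$ for all $i$.

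This contradiction shows that $\ell N+1>2^m$. Hence $N\ge2^{\kappa^c}$ for large $\kappa$, with $c=1/(5C)$. $\square$

*Proof of Proposition 3.4.* The map $F$ will contain exponentially many hidden vectors, called keys, arranged in a binary tree. A key can be observed only by a query that uses the preceding key. The tree has $m$ levels, and we normalize the levels so that their distortions do not multiply.

**Step 1. Gates.** Starting with $\alpha_1=1/100$, define constants for $i=1,2$ by
$$\mu_i=c_1\alpha_i/4,\qquad\beta_i=\mu_i/10,\qquad\omega_i=c_1\alpha_i\beta_i'/12,\qquad\alpha_2=\omega_1/20.$$
Here $\beta_i'$ and $\xi_i$ are given by Lemma 2.8 for $\beta_i$. The map $f$ will be fixed in Step 5, and all bounds are uniform in $f$. Let $q_i:E\to E$ be tame, bounded by $3\beta_i$, and equal to the identity for $|t|\le2\beta_i$.

Gate $i$ has a key $p\in[-\alpha_i,\alpha_i]^n$ and intensities $s,s'\in[0,1]$. Put
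$$\chi(x)=s\,\chi_{2\alpha_i}(x)\big(1-\chi_{\mu_i}(x-p)\big).\tag{3.5}$$
The gate acts on $(x,z)\in X\times X$ in three moves.

- (G1) Replace $z$ by $z+\chi(x)\xi_i(x)$.
- (G2) Move $x$ for unit time along $\dot x=\chi(x)q_i(D(z))$.
- (G3) Move $x$ along $\dot x=-\chi_{\omega_i}(x-(1-\tau)p)\,p$ for $0\le\tau\le s'$.

It is a tame diffeomorphism, and it is the identity where $\Delta(x)\ge4\alpha_i$. If $s'=1$, then
$$(x,z)\mapsto(x-p,z)\quad\text{whenever }\Delta(x-p)\le\omega_i.\tag{3.6}$$
By injectivity, these are then the only inputs whose first output satisfies $\Delta\le\omega_i$.

Fix a smooth diffeomorphism of $\mathbb R$ that commutes with integer translations and maps $[\omega_2,1-\omega_2]$ into $(\frac12-\eta,\frac12+\eta)$. Let $H$ apply it to every coordinate. If $\Delta(x)\ge\omega_2$, fewer than $0.4n$ coordinates of $x$ are at distance less than $\omega_2$ from $\mathbb Z$. Therefore
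$$\Delta(x)\ge\omega_2\ \Longrightarrow\ H(x)\in Z.\tag{3.7}$$

Let $\sigma:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Given keys $p_1,p_2$ and a *phase* $\vartheta\in\mathbb R$, define $\Gamma_\vartheta$ by applying, in order:

1. gate 1 with intensities $\sigma(\vartheta-1),\sigma(\vartheta-2)$;
2. gate 2 with intensities $\sigma(\vartheta-3),\sigma(\vartheta-4)$;
3. the map $H$ to the first variable.

Define also the *next phase*
$$\vartheta^-=5\sigma(\vartheta)\,\phi(x-p_1),\qquad\phi=1-\chi_{\mu_1/8}+\chi_{\mu_1/32}.$$

Let $\Omega$ be the interior of the set of $(\vartheta,x)$ for which the cutoff (3.5) of gate 1 vanishes at $x$, and that of gate 2 vanishes at the image of $x$ under (G3) of gate 1. On $\Omega$ we have $\Gamma_\vartheta(x,z)=(g_\vartheta(x),z)$. Here $g_\vartheta$ is the tame diffeomorphism formed by the two moves (G3) and $H$. We need two properties.

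(P1) *If $(\vartheta,x)\notin\Omega$, then $\vartheta^-=5$ near $(\vartheta,x)$.*

Indeed, $\Omega$ contains all points with $\vartheta<4/3$. It also contains the open shell $\omega_1<\Delta(x-p_1)<\mu_1$. On this shell the first cutoff vanishes. The second vanishes if $\vartheta\le3$. If $\vartheta>3$, it vanishes because, by (3.6), the input of gate 2 has $\Delta>\omega_1>4\alpha_2$. Near every point outside the shell, $\phi(x-p_1)=1$.

(P2) *If the first output of $\Gamma_5(x,z)$ is not in $Z$, then $(5,x)\in\Omega$, $\Delta(x-p_1)<\omega_1$ and $\Delta(x-p_1-p_2)<\omega_2$.*

To see this, use (3.7), then (3.6) for gate 2, and then (3.6) for gate 1, noting that $\alpha_2+\omega_2<\omega_1$. The two resulting strict inequalities make both cutoffs vanish nearby.

**Step 2. Normalization of one level.** Let $G=G_\vartheta$ be the diffeomorphism of $X\times E$ obtained from $\Gamma_\vartheta$ by writing $t\in E$ in place of both $z$ and $D(z)$. For $z\in Z$, put $z^\circ=z-D(z)$. By (2.2), $D(z^\circ+t)=t$ for $|t|\le h/2$. Since $\beta_1+\beta_2<h/4$,
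$$\Gamma_\vartheta(x,z^\circ+t)=G(x,t)+(0,z^\circ),\quad|t|\le h/4.$$

Dots will denote corresponding tangent vectors. For fixed $\vartheta$ and $(y,t')=G(x,t)$, consider the quadratic form
$$\mathcal Q_{x,t}(\dot x,\dot t)=|D'(y)\dot y|^2+|\dot y-D'(y)\dot y|^2+|\dot t'|^2.$$
Its coefficients are tame and its eigenvalues lie in $[n^{-O(1)},n^{O(1)}]$. Completing the square gives tame, polynomially bounded operator fields $U:E\to X$ and $V:E\to E$, depending on $(\vartheta,x)$, such that $V$ is symmetric, $V\ge n^{-O(1)}I$, and
$$\mathcal Q_{x,0}(\dot x+UV\dot\zeta,V\dot\zeta)=\mathcal Q_{x,0}(\dot x,0)+|\dot\zeta|^2.$$
Explicitly, in block notation, $U=-\mathcal Q_{11}^{-1}\mathcal Q_{12}$ and $V=(\mathcal Q_{22}-\mathcal Q_{21}\mathcal Q_{11}^{-1}\mathcal Q_{12})^{-1/2}$. On $\Omega$ we have $U=0$ and $V=I$.

Let $P\ge n$ be a fixed, sufficiently large power of $n$. It is chosen to dominate the finitely many bounds used below that involve only the maps defined so far. Set $\widetilde G(x,\zeta)=G(x+UV\zeta,V\zeta)$. By tameness, if $(y,t')=\widetilde G(x,\zeta)$, $|\zeta|\le1/P$ and $\dot\vartheta=0$, then
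$$1-\frac1n\le\frac{|D'(y)\dot y|^2+|\dot y-D'(y)\dot y|^2+|\dot t'|^2}{\mathcal Q_{x,0}(\dot x,0)+|\dot\zeta|^2}\le1+\frac1n.\tag{3.8}$$

Put $r=P^{-4}$. Let $q_0:E\to E$ be tame, bounded by $2P^{-2}$, and equal to the identity for $|t|\le P^{-2}$. Define the *level map* by
$$\hat z=\nu_{rV(\vartheta,x)}(z),\qquad\hat x=x+U(\vartheta,x)q_0(D(\hat z)),\qquad(y,o)=\mathcal L_\vartheta(x,z)=\Gamma_\vartheta(\hat x,\hat z).$$
For fixed $\hat z$, the displacement $\hat x-x$ has norm and Lipschitz constant at most $2/P$. Thus $\mathcal L_\vartheta$ is a tame family of diffeomorphisms. We always have $o-z\in E$, and
$$\mathcal L_\vartheta(x,z)=(g_\vartheta(x),\nu_{rI}(z))\quad\text{on }\Omega.\tag{3.9}$$
Property (P2) also holds for $\mathcal L_5$. Indeed, $(5,\hat x)\in\Omega$ forces $x=\hat x$, because $U$ vanishes there and $x\mapsto\hat x$ is injective for fixed $\hat z$.

Now let $z\in Z$. Then $(y,t')=\widetilde G(x,rD(z))$, where $o=z^\circ+t'$ and $t'=D(o)$. The derivative of $\widetilde G$ and its inverse have bounds independent of $r$, so
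$$|\dot y|\le P\big(|\dot x|+|\dot\vartheta|+|D'(z)\dot z|\big),\qquad r|\dot z|\le P\big(|\dot y|+|\dot\vartheta|+|\dot o|\big).\tag{3.10}$$
Taking $\dot x=0$ in (3.8) and using linearity, we get
$$|D'(y)\dot y|\le(1+\tfrac1n)\,r|D'(z)\dot z|+P\big(|\dot x|+|\dot\vartheta|\big).\tag{3.11}$$
Suppose in addition that $y\in Z$ and $\dot\vartheta=0$. If $\dot y\in E$ and $\dot o=0$, then $D'(y)\dot y=\dot y$, $\dot t'=0$ and $\dot\zeta=r\dot z$. So (3.8) gives $r|\dot z|\le(1+\frac1n)|\dot y|$. Let $\Pi$ be the orthogonal projection onto $E^\perp$. For general $\dot y$ and $\dot o$, linearity and (3.10) give
$$r|\dot z|\le(1+\tfrac1n)|\dot y|+P\big(|\Pi\dot y|+|\dot o|\big).\tag{3.12}$$

**Step 3. The map $F$.** Assign a key $p_{wi}\in[-\alpha_i,\alpha_i]^n$ to each nonempty word $wi$ of length at most $m$ in the letters $1,2$.

For $x=(x_0,\dots,x_m)\in X^{m+1}$, define words and phases downward. Let $w_m$ be empty and $\vartheta_m=5$. Level $j$ uses the phase $\vartheta_j$ and the keys $p_{w_j1},p_{w_j2}$. Let $\vartheta_{j-1}$ be its next phase at $x_j$, and put
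$$w_{j-1}=\begin{cases}w_j2,&\Delta(x_j-p_{w_j1})<\mu_1/10,\\ w_j1,&\text{otherwise}.\end{cases}$$
Then compute upward
$$z_0=x_0,\qquad(z_j,o_j)=\mathcal L_{\vartheta_j}(x_j,z_{j-1}),\quad j=1,\dots,m.$$
With $r_j=r^{m-j}$, define
$$F(r_0x_0,\dots,r_mx_m)=(r_0o_1,\dots,r_{m-1}o_m,z_m).$$

Near a point where a word changes, the phase of that level and of all lower levels is $0$. Since $\mathcal L_0$ does not depend on the keys, $F$ is smooth. It is bijective, because the levels can be inverted in the order $m,m-1,\dots,1$.

**Step 4. Both Lipschitz constants are polynomial.** Call level $j$ *coupled* if $(\vartheta_j,x_j)\notin\Omega$. For a tangent vector, write
$$u_j=r_j|\dot z_j|,\qquad v_j=r_j|D'(z_j)\dot z_j|,\qquad l_j=r_j|\dot\vartheta_j|.$$
Then $l_m=0$ and
$$l_{j-1}\le rP(r_j|\dot x_j|+l_j).\tag{3.13}$$
If level $j$ is coupled, (P1) gives $\vartheta_{j-1}=5$ and $l_{j-1}=0$. If moreover $j\ge2$ and $z_{j-1}\notin Z$, then (P2) shows that level $j-1$ is uncoupled and $l_{j-2}=0$.

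First assume $r_j|\dot x_j|\le1$ for all $j$. By (3.13), $l_j\le1$. At an uncoupled level, (3.9) gives $u_j\le2P$. At a coupled level with $z_{j-1}\notin Z$, we therefore have $u_{j-1}\le2P$. In both cases tameness bounds $u_j$ and $v_j$ by a fixed power of $n$. At every other level, (3.11) and (3.10) give
$$v_j\le(1+\tfrac1n)v_{j-1}+2P,\qquad u_j\le2P+Pv_{j-1}/r.$$
Since $v_0\le P$ and $m\le n$, all $v_j$ and $u_j$ are bounded by $n^{O(1)}$. By tameness, so are the numbers $r_{j-1}|\dot o_j|$. Hence $\|F'\|\le n^{O(1)}$.

Next assume instead that $u_m\le1$ and $r_{j-1}|\dot o_j|\le1$ for all $j$. Since $\Pi z_j=\Pi o_{j+1}$ for $j<m$, we have $r_j|\Pi\dot z_j|\le1$ for all $j$. There is a fixed power $R$ of $n$ for which the following estimates hold.

- (a) At an uncoupled level, $u_{j-1}\le R$ and $l_{j-1}\le2rP^2(u_j+l_j)$, by (3.9) and (3.13).
- (b) If $z_{j-1}\in Z$, then $u_{j-1}\le P(u_j+l_j)+R$, by (3.10).
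- (c) If $z_{j-1}\in Z$ and levels $j$ and $j+1$ are both coupled, then $z_j\in Z$ and $l_j=0$. So $u_{j-1}\le(1+\frac1n)u_j+R$, by (3.12).
- (d) In all cases, $u_{j-1}\le R(u_j+l_j+1)$, by tameness.

We claim that $u_j,l_j\le R$ whenever $j=m$ or level $j+1$ is uncoupled. This is clear for $j=m$. Suppose it holds at such an index $j$. Let $j,\dots,i+1$ be the maximal run of coupled levels descending from $j$, possibly empty.

Every input $z_{j-1},\dots,z_i$ of this run lies in $Z$, except possibly $z_i$. Apply (b) once and then (c). At each input in $Z$, the corresponding $u$ is at most
$$(1+\tfrac1n)^m(3PR+mR)\le12PR.$$
If the run is empty or $z_i\in Z$, then $u_i+l_i\le13PR$. For $i\ge1$, (a) now gives $u_{i-1}\le R$ and $l_{i-1}\le26rP^3R\le R$. Otherwise (d) gives $u_i\le14PR^2$, and for $i\ge1$ we have $u_{i-1}\le R$ and $l_{i-1}=0$.

This proves the claim and bounds every $u_j$ and $l_j$ by $n^{O(1)}$. Tameness then bounds $r_j|\dot x_j|$. Hence $\|(F')^{-1}\|\le n^{O(1)}$.

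**Step 5. Choice of $f$ and of the keys.** Number the nonempty words in postorder: for each $w$, first list the words beginning with $w1$, then those beginning with $w2$, and then $w$ itself. The last word is $2$, with number $2^{m+1}-2\ge2^m$.

We describe a query by its unscaled coordinates $x=(x_0,\dots,x_m)$. For a word $w$ of length $m-j$, say that
$$x\text{ hits }w1\ \text{ if }\ \Delta(x_j-p_{w1})\le4\mu_1,\qquad x\text{ hits }w2\ \text{ if }\ \Delta(x_j-p_{w1}-p_{w2})\le4\mu_2.$$

The $\ell$-th query is answered by a *truncated evaluation*, which ignores all keys numbered above $\ell$. For each such key, omit (G3) and the last factor in (3.5). If the key is $p_{w1}$, also replace $\phi$ by $1$ and pass to the word $w1$.

At each level the gates are run twice. The first run is at $(x_j,0)$ and determines $G'$, and hence $U$ and $V$. The second is at $(\hat x,\hat z)$. This takes at most $8m$ probes per query. For small $c_3$, all probes can be answered by Lemma 2.7, which fixes $f$ at the end. Record the at most $4m$ points reached after a move (G2).

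Just before the $\ell$-th answer, choose the $\ell$-th key $p=p_{wi}$ so that:

- (K1) no query so far, including the current one, hits $wi$;
- (K2) $\Delta(y-\tau p)>2\omega_i$ for all $\tau\in[0,1]$ and every recorded point $y$ with $\Delta(y)\ge\beta_i'/2$.

After the last query, choose the remaining keys in order by the same rules.

These choices are possible by Lemma 2.5(ii). Since $4\mu_i=c_1\alpha_i$, each query excludes a fraction at most $2^{-n}$ of the keys in (K1). Condition (K2) is automatic for $\tau\le\beta_i'/4$. For larger $\tau$, it suffices to require $\Delta(y-\tau p)>3\omega_i$ on an $\omega_i$-net of $[\beta_i'/4,1]$, where $3\omega_i\le c_1\tau\alpha_i$. The total excluded fraction is $O(m2^{m-n})<1$.

We now show that the answer to the $\ell$-th query $x$ is the true value of $F$. By (K1), $x$ hits no word numbered $\ell$ or higher. So the true and truncated evaluations have the same words and phases. Compare their operations in order, from level $1$ upward. Consider a gate at level $j$ whose key $p_{wi}$, with $w=w_j$, is numbered above $\ell$, and assume that all earlier operations agree. Let $x'$ be its first input. We show that the two versions of this gate agree near their input.

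If $i=1$, then $|x'-x_j|\le2/P$, so $\Delta(x'-p_{w1})>3\mu_1$.

If $i=2$, and either $\vartheta_j\le3$ or $\Delta(x')>4\alpha_2$, then both versions are locally the identity and we are done. Otherwise (3.6) shows that gate 1 acted by translation and left the second variable unchanged. Thus $|x'-(x_j-p_{w1})|\le2/P$. Consequently $\Delta(x_j-p_{w1})<\omega_1$ and $\Delta(x'-p_{w2})>3\mu_2$.

In both remaining situations the omitted factor in (3.5) equals $1$ near the trajectory, since (G2) moves points by at most $3\beta_i<\mu_i$. So (G1) and (G2) agree. Only (G3) remains, and we may assume $s'>0$. Then $s=1$, $w_{j-1}=wi$ and $\vartheta_{j-1}=5$.

We first rule out $j=1$. In that case $wi$ has length $m$ and is not the first word. So $wi=w'21\cdots1$, with possibly no final ones, and its immediate predecessor is $w'1$. Since the descent passed to $w'2$, the query hits $w'1$. This word has number at least $\ell$, contrary to (K1).

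Hence $j\ge2$. If $z_{j-1}\notin Z$, then (P2) shows that $x$ hits $wi2$, the immediate predecessor of $wi$. This again contradicts (K1). Therefore $z_{j-1}\in Z$.

It follows that the second input of the gate is $t=0$ in the first run, and $z_{j-1}^\circ+t$ with $|t|\le P^{-2}$ in the second. Let $y$ be the point recorded after (G2). If $\Delta(x')>\alpha_i$, then $\Delta(y)\ge\alpha_i-3\beta_i\ge\beta_i'/2$. Otherwise $\chi=1$ along the trajectory, and
$$y=x'+\xi_i(x')+t.$$
Lemma 2.8 again gives $\Delta(y)\ge\beta_i'/2$. By (K2), move (G3) is the identity near $y$. This completes the comparison, so every answer is a true value of $F$.

Finally, no query hits the last word $2$. By (P2), $z_m\in Z$ at every query, and hence $|z_m|>1/3$. Each level displaces its variables by $O(\log n)$, so $\|F(0)\|\le n^{O(1)}$. Since $(m+1)n\le d$, we may extend $F$ by the identity in the remaining coordinates. Dividing $F$ and all answers by a fixed power of $n$ gives the stated bounds. $\square$

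For $k=2$, the sign of $\theta-\pi/2$ is that of $\rho_1^2+\rho_2^2-1$. This gives the first corollary.

**Corollary 3.5.** *Let $k=2$ and fix $\rho_1,\rho_2\in(0,1)$. If $\rho_1^2+\rho_2^2<1$, then $\mathcal N(d,\kappa)$ is bounded by a polynomial in $\kappa$ alone. If $\rho_1^2+\rho_2^2>1$, then $\mathcal N(d,\sqrt d)\ge2^{d^{c/2}}$ for all large $d$.*

The second corollary concerns a single transformation, as in [21].

**Corollary 3.6.** *Let $\mathcal A$ be $1$-strongly monotone and $\kappa$-Lipschitz. Let $\Psi$ be a bijection of $\mathbb R^d$ such that, for all $x,y$,*
$$\tfrac12\|x-y\|\le\|\Psi x-\Psi y\|\le2\|x-y\|,\qquad\langle\Psi x-\Psi y,x-y\rangle\ge\delta_0\|x-y\|^2.$$
*Then $\mathcal B=\mathcal A\circ\Psi$ is $\kappa^{-2}$-inverse strongly $\Psi$-monotone. Suppose that only values of $\mathcal B$ are available.*

(i) *If $0<\delta_0\le2$, then $2(20\kappa)^{24/\delta_0}$ evaluations suffice for (3.1) in every dimension.*

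(ii) *If $\kappa$ is large, $d\ge\kappa^2$ and $\delta_0\le-\kappa^{-1/8}$, every deterministic method needs $2^{\kappa^c}$ evaluations for (3.1) in the worst case.*

*Proof.* The first assertion follows from $\langle\mathcal Au-\mathcal Av,u-v\rangle\ge\kappa^{-2}\|\mathcal Au-\mathcal Av\|^2$. For (i), repeat Case 1 with $\mu=1/2$, $L=2\kappa$ and $\cos\theta=\delta_0/2$. For (ii), repeat Case 2 with $\bar c=1$ and omit the factorization. The map $\Psi=J+\rho F$ in (3.4) satisfies the hypotheses, because $J$ is a skew-symmetric isometry and $\rho F$ is $\kappa^{-1/8}$-Lipschitz. $\square$

**Remark 3.7.** The lower bound depends on the transformation being unavailable. If $\Psi$ and $\Psi^{-1}$ can be evaluated, as in [21], the iteration $\Psi(x_{\ell+1})=\Psi(x_\ell)-\kappa^{-2}\mathcal Bx_\ell$ contracts with ratio $\sqrt{1-\kappa^{-2}}$ in the variable $\Psi(x)$, on both sides of the threshold. In our proof $J$ is chosen after the queries, so the lower bound does not cover randomized methods. We also do not determine the complexity at $\theta=\pi/2$.
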